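\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{Diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Rd}{\mathbb R^d}

\title{Independent Poisson clocks give consensus based optimization an exponentially large search radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The jump-diffusion consensus based optimization (CBO) method can be run with one Poisson clock per particle or with a common clock. We show that the two versions behave very differently when the minimizer is far from the initial swarm. With independent clocks, $N$ particles cover a distance exponential in $N$ in a fixed time, and we find the exact exponent, which does not depend on the dimension. With a common clock, or without jumps, the distance is at most polynomial in $N$. For isotropic jumps, and for the original model in dimension one, we also prove that the consensus point reaches a small neighbourhood of the global minimizer of a non-convex objective. If the initial distance is $R$, any positive power of $\log R$ is a sufficient number of particles, and a suitable drift gives a speed-up almost linear in $N$. The proofs deal directly with the finite particle system.
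\end{abstract}

\section{Introduction}
Consensus based optimization \cite{PTTM,CCTT,CJLZ} minimizes a function $f:\Rd\to\mathbb R$ with $N$ interacting particles. Each particle drifts towards a weighted average of the swarm and receives noise proportional to its distance from that average. Kalise, Sharma and Tretyakov \cite{KST} added compound Poisson jumps to these dynamics. In their main model every particle has its own Poisson clock. In a variant, one clock triggers the jumps of all particles, while the jump sizes remain independent. The two versions had very similar success rates in their experiments. They also suggested that jumps make the method tolerant of a distant initialization, although their convergence theorem requires the minimizer to lie in the support of the initial law.

This paper asks how far a swarm of $N$ particles can travel in a given time, and whether the choice of clocks affects the answer. Let $R$ be the distance from the initial swarm to the minimizer, $\lambda(t)$ the jump intensity and $\gamma(t)$ the jump amplitude. Jump sizes are Gaussian, as in the experiments of \cite{KST}. We obtain the following results.
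\begin{itemize}
\item[(i)] With independent clocks, the consensus point has moved at time $t$ by
\[
\exp\Big((1+o(1))\,N\int_0^t\lambda(s)\kappa(\gamma(s))\,ds\Big),\qquad
\kappa(\gamma):=\E\log\max(1,\gamma\zeta),
\]
where $\zeta$ is standard normal. This lasts until it has covered a distance of order $R$ and reduced the objective gap by a fixed fraction (Theorem~\ref{thm:ind}). The exponent does not involve the dimension, the drift, the Wiener noise or the inverse temperature.
\item[(ii)] With a common clock, or without jumps, all particles stay within distance $O(N^{Ct})$ of the initial swarm, for every objective, drift strength and temperature (Theorem~\ref{thm:com}). Thus covering the distance $R$ in a fixed time takes order $\log R$ particles with independent clocks, and at least a power of $R$ with a common clock.
\item[(iii)] With independent clocks and isotropic jumps, the consensus point comes within $O(\varepsilon)$ of the global minimizer, where $\varepsilon=\sqrt{\log N/\alpha}$ and $\alpha$ is the inverse temperature (Theorem~\ref{thm:glob}). Here $N$ may be any positive power of $\log R$. For every $\nu\in(0,1/2]$, a suitable drift makes the time at most $(1+o(1))N^{\nu-1}\log(R/\varepsilon)$. With a common clock, every drift needs time at least $c\log R/\log N$.
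\end{itemize}

Most global convergence results for CBO go through the mean-field limit. The theorem of \cite{FKR} needs initial mass near the minimizer. Positivity results \cite{FS,Sun} remove this condition for the mean-field equation, and quantitative estimates connect that equation with finite swarms \cite{GHV,GHKV,BRV}. Another approach adds noise that does not vanish at consensus \cite{BDP,FHKM}. Jumps have been studied further in kinetic and $\alpha$-stable models \cite{BIP,AAFH}. To our knowledge, these works neither separate the two kinds of clock nor give a rate that improves with $N$. The effect studied here comes from the order in which individual particles jump, and we let $R$ grow together with $N$ in order to measure it.

Related ideas appear in evolutionary computation. Jumping over the best particle is the principle of the leapfrogging heuristic \cite{RSM}. The chain in Lemma~\ref{lem:chain} resembles an evolution strategy with success-based step size, and the study of such methods through scale-invariant Markov chains is developed in \cite{AH}. Logarithmic limits on the parallel speed-up of synchronous comparison-based strategies are proved in \cite{FT}. The use of $\ell^p$ norms with $p\asymp\log N$ in Theorem~\ref{thm:com} is a standard device, see \cite{DGVW}.

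Section~\ref{sec:mod} introduces the models and assumptions. Section~\ref{sec:path} contains pathwise estimates for independent clocks, and Section~\ref{sec:res} proves the three theorems. Positive constants $c,C$ may change between lines and, unless indicated by a subscript, depend only on $d$ and on the numbers $K,q,\nu$ below. Limits are taken as $N\to\infty$, and w.h.p.\ means with probability tending to one. We write $x\circ y$ for the componentwise product of vectors.

\section{CBO models with independent and common clocks}\label{sec:mod}
\subsection{The models}
For $i=1,\dots,N$ consider
\begin{align}
dX^i(t)&=-\beta(t)(X^i(t)-\bar X(t))\,dt+\sqrt2\,\sigma(t)\diag(X^i(t)-\bar X(t))\,dW^i(t)\nonumber\\
&\quad+\gamma(t)\,D\big(X^i(t^-)-\bar X(t^-)\big)\,dJ^i(t),\label{sde}
\end{align}
where
\[
\bar X=\sum_{i=1}^N w_iX^i,\qquad w_i=\frac{e^{-\alpha f(X^i)}}{\sum_j e^{-\alpha f(X^j)}},\qquad
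J^i(t)=\sum_{j=1}^{\mathcal N^i(t)}Z^i_j .
\]
The $W^i$ are Wiener processes and the $Z^i_j$ are standard Gaussian vectors in $\Rd$. They are independent of each other, of the initial data and of the Poisson processes $\mathcal N^i$, which have intensity $\lambda(t)$. We speak of \emph{independent clocks} if the $\mathcal N^i$ are independent, and of a \emph{common clock} if they coincide. In both cases the swarm makes on average $N\lambda(t)$ particle jumps per unit time.

The jumps are \emph{componentwise} if $D(y)=\diag(y)$. This choice covers the main model of \cite{KST} and its variants with a time-dependent intensity and with a common clock. The jumps are \emph{isotropic} if $D(y)=|y|I$. For $d=1$ the two choices give the same process in law. For locally Lipschitz $f$, the coefficients are locally Lipschitz with linear growth, so interlacing gives a unique strong solution.

\subsection{Assumptions}
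Fix $K\ge1$, $q\ge1$ and $\nu\in(0,1/2]$.
\begin{assumption}\label{as:f}
The function $f$ is locally Lipschitz and $f=f_0+f_1$, where $f_0\in C^2(\Rd)$, $K^{-1}I\le\nabla^2f_0\le KI$ and $|f_1|\le K$.
\end{assumption}
Let $x^*$ be a global minimizer and $f_m=f(x^*)$. The Rastrigin function satisfies Assumption~\ref{as:f}. All data in the next assumption may depend on $N$.
\begin{assumption}\label{as:r}
The $X^i(0)$ are independent and uniform on $a+[-1,1]^d$. The distance $R=|a-x^*|$, the horizon $T$ and the continuous coefficients satisfy
\begin{gather*}
N^3\le R\le \exp(N^q),\qquad 1\le T\le N^q,\qquad \alpha\ge K^{-1},\\
0\le\beta\le N^{1-\nu},\qquad 0\le\sigma\le K,\qquad K^{-1}\le\gamma,\lambda\le K\qquad\text{on }[0,T].
\end{gather*}
For componentwise jumps, the direction $g=-\nabla f_0(a)/|\nabla f_0(a)|$ satisfies $\min_l|g_l|\ge K^{-1}$.
\end{assumption}
The weights enter our proofs only through the inequality
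\begin{equation}\label{ent}
\sum_i w_if(X^i)\le\min_if(X^i)+\frac{\log N}{\alpha},
\end{equation}
which holds because the entropy of $(w_i)$ is at most $\log N$.

\subsection{Discussion}
The following heuristic explains the results. Take $d=1$ and $a=0$, and let $f$ decrease steeply to the right. Then $\bar X$ is essentially the position $L$ of the rightmost particle. A particle that jumps from near the origin lands near $\xi L$, where $\xi=-\gamma Z$. Hence $L$ is multiplied by $\max(1,\xi)$.

With independent clocks the next particle jumps about $1/(N\lambda)$ later, and its jump is already scaled by the new value of $L$. The factors therefore multiply. With a common clock all $N$ jumps use the old value of $L$, and only the largest factor counts.

A proof must deal with three complications. The Wiener noise acts throughout, nearly tied particles make $\bar X$ fluctuate rapidly, and for $d\ge2$ the leader can move far along a level set of $f$.

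\section{Pathwise estimates for independent clocks}\label{sec:path}
In this section the clocks are independent, the jumps are of either type, Assumptions~\ref{as:f}--\ref{as:r} hold and $N$ is large. We translate so that $a=0$, freeze the coefficients after time $T$, and set
\[
\ell=\log N,\qquad b=\lceil\ell^2\rceil,\qquad\eta=N^{-\nu/10}.
\]
Every fixed power of $\ell$ is negligible compared with every positive power of $\eta^{-1}$. Define
\[
h(x)=\frac{f_0(0)-f_0(x)}{|\nabla f_0(0)|},\qquad H(t)=\max_ih(X^i(t)),\qquad M(t)=\sup_{s\le t}\max_i|X^i(s)|.
\]
The minimizer of $f_0$ is within $C$ of $x^*$, so $|\nabla f_0(0)|\asymp R$. Consequently $-CR^{-1}I\le\nabla^2h\le-cR^{-1}I$ and
\begin{equation}\label{hq}
g\cdot x-C|x|^2/R\le h(x)\le g\cdot x-c|x|^2/R .
\end{equation}
In particular, if $h(x)\ge0$, then $|x|\le CR$ and $h$ is $C$-Lipschitz on the ball of radius $R$ about $x$. From (\ref{ent}), $R\ge N^3$ and the concavity of $h$, we get
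\begin{equation}\label{wt}
\sum_iw_i\big(H-h(X^i)\big)\le N^{-2},\qquad|\bar X|\ge h(\bar X)\ge H-N^{-2}.
\end{equation}
Thus the particles with $h\le H-\Delta$ have total weight at most $N^{-2}/\Delta$.

\subsection{A single jump}
Let $t_0=0$ and let $t_1<t_2<\dots$ be the jump times of the whole system. At \emph{step} $n$ a uniformly chosen particle $I_n$ moves from $x_n$ to
\[
x_n'=x_n+\gamma(t_n)D(x_n-m_n)Z_n,\qquad m_n=\bar X(t_n^-).
\]
Write $v_n=|x_n-m_n|$ and $H_n=H(t_n^-)$. Let $\mathcal G_n$ be generated by the initial data, the Wiener processes, all the jump times and $(I_j,Z_j)_{j\le n}$. The configuration at $t_n^-$ is $\mathcal G_{n-1}$-measurable, and $(I_n,Z_n)$ is independent of $\mathcal G_{n-1}$.

The $j$-th \emph{window} is the interval $(t_{(j-1)b},t_{jb}]$. For $t$ in a window, let $t^\flat$ be the left endpoint of the preceding window, with $t^\flat=0$ in the first window. A particle is \emph{fresh} at $t$ if it has no jump in $(t^\flat,t)$. Let $4c_0$ be the fraction of $[-1,1]^d$ occupied by the ball $\{|x|\le1/20\}$, and let $\delta_0>0$ be a small constant. Step $n$ is called
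\begin{itemize}
\item \emph{good} if $h(x_n')\ge3H_n$;
\item \emph{exceptional} if $I_n$ is not fresh at $t_n$, or $|h(x_n')|<\eta v_n$, or $|h(x_n')-H_n|<\eta v_n$;
\item \emph{admissible} if $1/4\le H_n\le\delta_0R$ and, at time $t_n^-$, at least $c_0N$ particles have norm at most $H_n/4$ and all fresh particles have norm at most $R/\ell^2$.
\end{itemize}
Admissibility of step $n$ is $\mathcal G_{n-1}$-measurable.

\begin{lemma}\label{lem:one}
If $\delta_0$ is small enough, then on the event that step $n$ is admissible,
\[
\Pp(n\text{ is good}\mid\mathcal G_{n-1})\ge c,\qquad\Pp(n\text{ is exceptional}\mid\mathcal G_{n-1})\le\eta^{1/4}.
\]
\end{lemma}
\begin{proof}
Condition also on $I_n$. There is a unit vector $e$ with $g\cdot e\ge1/K$ such that
\[
x_n'=x_n+s\zeta e+\zeta^\perp,\qquad s\asymp v_n .
\]
Here $\zeta$ is standard normal, and $\zeta^\perp$ is an independent centred Gaussian vector with $\E|\zeta^\perp|^2\le Cv_n^2$. For isotropic jumps take $e=g$. For componentwise jumps take, with the appropriate sign, the coordinate direction in which $x_n-m_n$ is largest.

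With probability at least $c_0$ we have $|x_n|\le H_n/4$. In that case (\ref{hq})--(\ref{wt}) give $H_n/2\le v_n\le CR$. Put $u=\min(32Kv_n,\delta_1R)$ for a small constant $\delta_1$, and take $\delta_0\le\delta_1/(16K)$. Then $u\asymp v_n$ and $u\ge16KH_n$. With probability at least $c$ we have $|x_n'-x_n-ue|\le u/(4K)$, and then
\[
h(x_n')\ge\frac u{2K}-\frac{Cu^2}R\ge\frac u{4K}\ge3H_n .
\]

For the second estimate, $I_n$ fails to be fresh with probability at most $2b/N$. Suppose that it is fresh and that $v_n>0$, and let $\mathcal I$ be an interval of length $2\eta v_n$.

If $v_n\le R/\ell^3$, then outside an event of probability $1/N$ the point $x_n'$ lies in the ball $\{|x|\le CR/\ell^2\}$. On this ball $e\cdot\nabla h\ge1/(2K)$. Conditioning on $\zeta^\perp$ gives $\Pp(h(x_n')\in\mathcal I)\le C\eta+1/N$.

If $v_n>R/\ell^3$, we use that the second derivative of $h$ along $e$ is at most $-c/R$. On each line parallel to $e$, the set $\{h\in\mathcal I\}$ therefore has length at most $C\sqrt{\eta v_nR}$. Hence $\Pp(h(x_n')\in\mathcal I)\le C\sqrt{\eta R/v_n}\le C\sqrt{\eta\ell^3}$.

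Apply these bounds to the intervals centred at $0$ and at $H_n$.
\end{proof}

\subsection{A succession of jumps}
By \emph{continuous motion} we mean the increment of the drift and Wiener terms in (\ref{sde}).

\begin{lemma}\label{lem:event}
There is a constant $k_0$ such that the following event $\mathcal E$ holds w.h.p.
\begin{itemize}
\item[(a)] $H(0)\ge1/2$, and at least $2c_0N$ particles start in $\{|x|\le1/20\}$.
\item[(b)] There are at most $CNT$ steps in $[0,T+1]$, and all of them have $|Z_n|\le\ell$. Also $t_{n+5b}-t_n\le\ell^3/N$ whenever $t_n\le T$.
\item[(c)] If $s<t\le T$, $t-s\le\ell^3/N$ and $M(t^-)\le R^2$, then the continuous motion of every particle over $[s,t]$ has length at most $\eta^9M(t^-)$.
\item[(d)] Within $[0,T]$, every window consisting of admissible steps contains at least $cb$ good steps. Any $2b$ consecutive steps contain at most $k_0$ admissible exceptional steps, and the total number of such steps is at most $\eta^{1/5}NT$.
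\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is the law of large numbers, and (b) follows from Gaussian and Poisson tail bounds.

In (c), the drift contributes at most $2\ell^3\eta^{10}M(t^-)$. For the Wiener term fix $i$ and a dyadic level $2^j\in[1/2,2R^2]$, and stop the integral when $M$ first exceeds $2^j$. Its integrand is then bounded by $C2^j$. By the exponential martingale inequality, its oscillation on a given interval of length $2\ell^3/N$ exceeds $\eta^92^j/4$ with probability at most $C\exp(-c\eta^{18}N/\ell^3)$. Since $\eta^{18}N\ge N^{1/10}$, we may take a union bound over the particles, the $O(N^q)$ levels and a grid of $O(NT)$ overlapping intervals. Now choose $j$ with $2^{j-1}<M(t^-)\le2^j$.

For (d), apply Lemma~\ref{lem:one} successively. A given window consists of admissible steps and has fewer than $cb$ good ones with probability at most $e^{-cb}$. A given run of $2b$ steps contains more than $k_0$ admissible exceptional steps with probability at most $(2b\eta^{1/4})^{k_0+1}$. For large $k_0$ both bounds are $o(1/(NT))$. The last claim follows from Markov's inequality.
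\end{proof}

Let $\tau_0=\inf\{t:H(t)\ge\delta_0R\}$. The next proposition is deterministic.

\begin{proposition}\label{prop}
On $\mathcal E$, the following statements hold for $0<t\le T\wedge\tau_0$.
\begin{itemize}
\item[(i)] $H(t)\ge1/4$ and $H(s)\le(1+\eta^6)H(t)$ for $s\in[t^\flat,t]$. The same holds for left limits.
\item[(ii)] All steps up to time $t$ are admissible. Particles fresh at $t$ satisfy $|X^i(t^-)|\le\eta^6H(t^-)$, with an additional term $\sqrt d$ on the right if $t$ is in the first window.
\item[(iii)] Every window completed by time $t$ multiplies $H$ by at least $N$.
\item[(iv)] $M(t)\le\eta^{-2}H(t)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $S>0$ be the infimum of the times at which (iii) or (iv) fails, and fix $t\le S\wedge T\wedge\tau_0$. Then $1/2\le M(t^-)\le\eta^{-2}H(t^-)\le R^2$. By (b) and (c), continuous motion over any subinterval of $[t^\flat,t]$ is at most $\eta^7H(t^-)$.

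\emph{Proof of (i).} A jump can lower $H$ only if it is made by the best particle, meaning the one with the largest value of $h$. Let $\Delta$ be its lead over the second best. If $\Delta\le\eta^9M(t_n^-)$, then $H$ drops by at most $\eta^9M(t_n^-)$. Otherwise (\ref{wt}) gives $v_n\le2M(t_n^-)N^{-2}/\Delta\le1/N$. The drop is then at most $C\ell/N$, which obeys the same bound.

Adding the losses from at most $2b$ jumps and from the intervals between them, we find that $H$ drops by at most $Cb\eta^7H(t^-)$ within $[t^\flat,t]$. This proves the comparison in (i). The lower bound follows from it, from (a), and from (iii) for the earlier windows.

\emph{Proof of (ii) and (iii).} In the first window $H\ge0.49$, and fresh particles have moved by at most $\eta^7H(t^-)$. Together with (a), this gives (ii). In a later window, (iii) for the preceding window and (i) give
\begin{equation}\label{old}
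M(t^\flat)\le\eta^{-2}H(t^\flat)\le2\eta^{-2}N^{-1}H(t^-)\le\eta^7H(t^-).
\end{equation}
Since at least $N-2b$ particles are fresh, (ii) follows again. By (d) and (i), a window completed by time $t$ multiplies $H$ by at least $2^{cb-1}\ge N$.

\emph{Proof of (iv).} Put $Q=M(t^\flat)+H(t)/\eta$. By (a) or (\ref{old}), $Q\le CH(t)/\eta$. For $s\in[t^\flat,t]$, let $j\le k_0$ be the number of exceptional steps in $(t^\flat,s]$. We claim that
\begin{equation}\label{claim}
\max_i|X^i(s)|\le\ell^{4j+4}Q,\qquad|\bar X(s)|\le\ell^{4j+2}Q .
\end{equation}
We use induction over the intervals between jumps, and consider a particle $i$ at time $s$. There are three cases.
\begin{itemize}
\item If it has not jumped since $t^\flat$, its norm is at most $2Q$.
\item If its last jump was exceptional, the induction hypothesis before that jump bounds its norm by $C\ell\cdot\ell^{4(j-1)+4}Q=C\ell^{4j+1}Q$.
\item If its last jump was a non-exceptional step $n$, then $|x_n|\le2Q$ and $|m_n|\le\ell^{4j+2}Q$. Its norm is therefore at most $C\ell^{4j+3}Q$. Suppose in addition that $h(X^i(s))\ge H(s)/2$. Then $|h(x_n')|\le2H(t)$, so $v_n\le2H(t)/\eta\le2Q$, and its norm is at most $C\ell Q$.
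\end{itemize}
Thus all particles have norm at most $C\ell^{4j+3}Q$, and those with $h\ge H(s)/2$ have norm at most $C\ell^{4j+1}Q$. The remaining ones have total weight at most $8N^{-2}$ by (\ref{wt}). This proves (\ref{claim}).

Consequently $M(t)\le\ell^{4k_0+4}Q\le\eta^{-3/2}H(t)$. If $S\le T\wedge\tau_0$, then (iii) and this stronger form of (iv) hold at time $S$. By right-continuity, (iii) and (iv) then hold slightly beyond $S$, which is a contradiction.
\end{proof}

We record two consequences, valid on $\mathcal E$. By (iii) and (b),
\begin{equation}\label{tau0}
T\wedge\tau_0\le2\ell^2N^{-1}\log R .
\end{equation}
By (iv), (\ref{wt}), (b) and (c), up to time $T\wedge\tau_0$ we have
\begin{equation}\label{crude}
\log|\bar X|=\log M+O(\ell),\qquad\text{and $\log M$ grows by $O(\ell)$ from one step to the next.}
\end{equation}

\section{Travel time and convergence results}\label{sec:res}
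\subsection{The search radius with independent clocks}
We first study an idealized leader. The point of the next lemma is that one coordinate eventually decides which jumps succeed. This is why the growth rate does not depend on $d$.

\begin{lemma}\label{lem:chain}
Let $g$ be a unit vector with $\min_l|g_l|\ge1/K$. Let $\xi_j$ be independent centred Gaussian vectors with covariances $\gamma_j^2I$, where $\gamma_j\in[1/K,K]$. Given $L_0\ne0$, put
\[
L_j=\begin{cases}\xi_j\circ L_{j-1}&\text{if }g\cdot(\xi_j\circ L_{j-1})>g\cdot L_{j-1},\\ L_{j-1}&\text{otherwise.}\end{cases}
\]
Then, for all $k\ge1$,
\[
\E\Big|\log\frac{|L_k|}{|L_0|}-\sum_{j=1}^k\kappa(\gamma_j)\Big|\le C\sqrt k,\qquad\E\Big(\log\frac{|L_k|}{|L_0|}\Big)^2\le Ck^2 .
\]
\end{lemma}
\begin{proof}
Step $j$ changes $\log|L|$ by at most $\Theta_j=\max_l\big|\log|\xi_{j,l}|\big|$, and $\E\Theta_j^2\le C$. This gives the second bound.

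Replacing $L$ by $g\circ L$ changes $\log|L|$ by $O(1)$ and reduces the first bound to the rule with $g=(1,\dots,1)$. Say that coordinate $l$ of a vector $x$ \emph{dominates with ratio $r$} if $x_l>0$ and $\sum_{l'\ne l}|x_{l'}|\le rx_l$. Fix $r_0\in(0,1)$. From any state $x\neq0$, the next state has such a coordinate with ratio $r_0$ with probability at least some $p(r_0)>0$. Indeed, choose $l$ with $|x_l|$ maximal, and require $\xi_l\operatorname{sign}(x_l)\ge2d$ and $|\xi_{l'}|\le r_0$ for $l'\ne l$.

From such a state, say with $l=1$, start an \emph{attempt} and count steps from its beginning. Run a reference chain that accepts step $j$ exactly when $\xi_{j,1}>1$, and let $r_j$ be its smallest domination ratio for coordinate $1$. For $l\ge2$, the $s$-th moment of the absolute ratio of coordinates $l$ and $1$ is multiplied at step $j$ by
\[
1+\E\big[(|\xi_{j,l}|/\xi_{j,1})^s-1;\ \xi_{j,1}>1\big].
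\]
The derivative of this expression at $s=0$ is negative, because
\[
\E\log|\xi_{j,l}|<\E\big[\log|\xi_{j,1}|\,\big|\,|\xi_{j,1}|>1\big].
\]
By compactness of $[1/K,K]$, there are $s,\theta\in(0,1)$ such that $\E r_j^s\le d\,r_0^s\theta^j$.

The attempt \emph{fails} at step $j$ if $r_j>1$ or if the two acceptance rules disagree at the reference state. Disagreement implies
\[
|\xi_{j,1}-1|\le r_{j-1}\max_{l\ge2}|\xi_{j,l}-1|,
\]
which has conditional probability at most $C\min(1,r_{j-1})\le Cr_{j-1}^s$. So failure at step $j$ has probability at most $Cr_0^s\theta^j$. Fix $r_0$ so that these bounds sum to at most $1/2$.

After a failure, wait for the next dominated state and start again. The number of attempts has a geometric tail, and the waiting times and the time spent in failed attempts have bounded means. Hence there are a random time $J$ with $\E J\le C$ and a random coordinate $l$ with the following property. From time $J$ on, $l$ dominates with ratio $1$, and each later step is accepted exactly when $\xi_{j,l}>1$. Therefore
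\[
\Big|\log\frac{|L_k|}{|L_0|}-\sum_{j=1}^k\log\max(1,\xi_{j,l})\Big|\le C+2\sum_{j=1}^k\Theta_j\mathbf 1_{\{j\le J\}} .
\]
The right side has mean at most $C+C\sum_{j\le k}\Pp(J\ge j)^{1/2}\le C\sqrt k$. For each of the $d$ possible values of $l$, the sum on the left has mean $\sum_j\kappa(\gamma_j)$ and variance at most $Ck$. The first bound follows.
\end{proof}

Define
\[
\Lambda(t)=N\int_0^t\lambda(s)\kappa(\gamma(s))\,ds,\qquad
\tau=\inf\big\{t:f(\bar X(t))-f_m\le(1-\delta)(f(a)-f_m)\big\}.
\]

\begin{theorem}\label{thm:ind}
Let Assumptions~\ref{as:f}--\ref{as:r} hold, with independent clocks and componentwise jumps. For every sufficiently small fixed $\delta>0$,
\begin{equation}\label{front}
\frac1{NT}\sup_{t\le T\wedge\tau}\Big|\log|\bar X(t)-a|-\Lambda(t)\Big|\longrightarrow0\quad\text{in probability}.
\end{equation}
In particular, the following hold.
\begin{itemize}
\item[(i)] Let $T$, $\lambda(\cdot)$ and $\gamma(\cdot)$ be fixed. Then $\Pp(\tau\le T)\to1$ if $\limsup\log R/\Lambda(T)<1$, and $\Pp(\tau\le T)\to0$ if $\liminf\log R/\Lambda(T)>1$.
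\item[(ii)] If the coefficients are constant in time and $\liminf N^{-1}\log R>0$, then
\[
\tau\Big/\frac{\log R}{N\lambda\kappa(\gamma)}\longrightarrow1\quad\text{in probability}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Take $a=0$ and let $\tau_1=\inf\{t:M(t)>R/N\}$, so that $\tau_1\le\tau_0$. Fix $k$ and divide the steps into blocks $\{n,\dots,n+k-1\}$, where $n=1,k+1,\dots$. For each block, run the chain of Lemma~\ref{lem:chain} from $L_0=m_n$ with the multipliers $-\gamma(t_j)Z_j$ of that block. If $m_n=0$, start it from $g$ instead. Set $F_n=\log(|L_k|/|L_0|)$.

Call the block \emph{clean} if $n>3b$, $t_{n+k}\le T\wedge\tau_1$, and none of the steps $n-2b,\dots,n+k-1$ is exceptional. All pathwise statements below are made on $\mathcal E$.

\emph{Step 1: a clean block has a clear leader.} The steps $n-2b,\dots,n-1$ contain a full window, and hence a good step. Just after that step the best particle leads all others by at least $2H/3$.

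At each later step $j<n+k$, the jumping particle is fresh. So $|x_j|\le\eta^6H_j$, this particle is not the leader, and $v_j\ge|m_j|/2\ge H_j/4$. Since the step is not exceptional, there are two possibilities. Either the particle lands at least $\eta H_j/4$ behind the leader, or it takes the lead by at least $\eta v_j$. In the second case the new value of $H$ is at most $|x_j'|\le C\ell v_j$.

Continuous motion changes these margins by $O(\eta^7H)$. Thus the lead stays above $\eta^2H$ until time $t_{n+k}^-$. By (\ref{wt}), throughout this period $\bar X$ is within $2MN^{-2}/(\eta^2H)\le\eta^7H$ of the leader.

\emph{Step 2: a clean block follows the idealized chain.} Let $j$ be a step of the block and $\xi=-\gamma(t_j)Z_j$. Then $x_j'=\xi\circ m_j+x_j-\xi\circ x_j$. Using Step 1, (\ref{hq}) and $|m_j|\le R/N$, we obtain
\begin{align*}
x_j'&=\xi\circ m_j+O(\ell\eta^6H_j),\\
h(x_j')-H_j&=g\cdot(\xi\circ m_j-m_j)+O(\ell\eta^6|m_j|).
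\end{align*}
The left side of the second line has modulus at least $\eta|m_j|/2$. Up to an error $O(\eta^7H_{j+1})$, the point $m_{j+1}$ equals $x_j'$ if this quantity is positive, and $m_j$ otherwise.

Since $H_j\le2\min(|m_j|,H_{j+1})$, induction on $j$ shows that the idealized chain makes the same decisions and that
\[
|L_{j-n}-m_j|\le\ell^{2(j-n)}\eta^6H_j,\qquad n\le j\le n+k .
\]
Hence $\log|m_{n+k}|-\log|m_n|=F_n+o(1)$, uniformly over clean blocks.

\emph{Step 3: summation.} By (d) and Proposition~\ref{prop}(ii), at most $Cb\eta^{1/5}NT$ blocks with $t_{n+k}\le T\wedge\tau_1$ are not clean. By (\ref{crude}), they contribute $o(NT)$ to $\log|\bar X|$. Their total contribution to $\sum|F_n|$ is $o(NT)$ in probability, by the Cauchy--Schwarz inequality and the bound $\E\sum_{t_n\le T}F_n^2\le CkNT$.

By Doob's inequality, the partial sums of $F_n-\E(F_n\mid\mathcal G_{n-1})$ are uniformly $o(NT)$ in probability. By Lemma~\ref{lem:chain}, each conditional mean differs from $\sum_{j=n}^{n+k-1}\kappa(\gamma(t_j))$ by at most $C\sqrt k$. Finally, $\sum_{t_j\le t}\kappa(\gamma(t_j))-\Lambda(t)$ is a martingale with variance $O(NT)$ at time $T$. We use (\ref{crude}) for the incomplete last block and conclude that, w.h.p.,
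\begin{equation}\label{sumup}
\sup_{t\le T\wedge\tau_1}\Big|\log|\bar X(t)|-\Lambda(t)\Big|\le\frac{CNT}{\sqrt k}.
\end{equation}

\emph{Step 4: arrival.} If $\tau_1\le T$, then $H(\tau_1)\ge\eta^2R/N$. Two further full windows would raise $H$ above $\delta_0R$, so $T\wedge\tau_0-\tau_1\le\ell^3/N$. On $[\tau_1,T\wedge\tau_0]$ we have $\log|\bar X|=\log R+O(\ell)$, and $\Lambda$ varies by $O(\ell^3)$. Thus (\ref{sumup}) extends to $T\wedge\tau_0$.

At time $\tau_0$, (\ref{wt}) gives $f(0)-f(\bar X)\ge cR^2$, while $f(0)-f_m\asymp R^2$. Hence $\tau\le\tau_0$ for small $\delta$. Since $k$ is arbitrary, (\ref{front}) follows.

On $\{\tau\le T\}$ we have $h(\bar X(\tau))\ge c\delta R$, so $\log|\bar X(\tau)|=\log R+O(1)$. On $\{\tau>T\}$ we have $|\bar X(T)|\le CR$. Together with (\ref{front}), these facts give (i). They also give (ii), on taking $T=\max\{1,2\log R/(N\lambda\kappa(\gamma))\}$.
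\end{proof}

\subsection{The search radius with a common clock}
\begin{theorem}\label{thm:com}
Consider (\ref{sde}) with a common clock and either type of jump. Let $N\ge2$, $X^i(0)\in a+[-1,1]^d$ and $0\le\sigma,\gamma,\lambda\le K$. Let the locally Lipschitz function $f$, the constant $\alpha>0$ and the continuous function $\beta\ge0$ be arbitrary. Then there is $C=C(d,K)$ such that, for all $u>0$,
\[
\Pp\Big(\max_i|X^i(t)-a|\ge uN^{Ct}\text{ for some }t\ge0\Big)\le\frac Cu .
\]
\end{theorem}
The case $\gamma=0$ is the CBO model of \cite{CJLZ}.
\begin{proof}
Take $a=0$ and $p=2\lceil\log N\rceil$, so that $(dN^2)^{1/p}\le3\sqrt d$. Put
\[
P=\Big(\sum_{i,l}|X^i_l|^p\Big)^{1/p},\qquad Y=\Big(\sum_{i,j,l}|X^i_l-X^j_l|^p\Big)^{1/p},\qquad\Psi=P+3\sqrt d\,Y .
\]
Since $\bar X$ is in the convex hull of the particles, $|X^i_l-\bar X_l|\le Y\le CP$. If $Y$ vanishes, nothing moves afterwards, so we stop there.

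The drift in (\ref{sde}) changes $Y$ at rate $-\beta Y$ and increases $P$ at rate at most $3\sqrt d\,\beta Y$. Its contribution to $\Psi$ is therefore nonpositive.

The Hessian of $\|x\|_p$ is bounded above by the diagonal matrix with entries $(p-1)\|x\|_p^{1-p}|x_r|^{p-2}$. In dimension at most $dN^2$, H\"older's inequality gives $\sum_r|x_r|^{p-2}\le C\|x\|_p^{p-2}$. Every entry of the vectors defining $P$ and $Y$ has quadratic variation rate at most $CY^2$. So the It\^o corrections are at most $CpY$.

When the clock rings, $\Psi$ increases by at most $CY(\sum_{i,l}|Z^i_l|^p)^{1/p}$. This has conditional mean at most $C\sqrt p\,Y$.

Altogether, $e^{-Cpt}\Psi(t)$ is a nonnegative supermartingale. Since $\Psi(0)\le C$ and $\max_i|X^i|\le\sqrt d\,\Psi$, the maximal inequality completes the proof.
\end{proof}

\begin{remark}\label{rem:euler}
The Euler scheme of \cite{KST} freezes the consensus point during each time step $\Delta t\le1$, so it synchronizes the jumps even when the clocks are independent. The maximum of $N$ noise increments has mean $O(\log N)$. For bounded coefficients, one step therefore multiplies the expected maximal distance from $a$ by at most $C\log N$. The distance covered by time $t$ is then at most of order $(C\log N)^{t/\Delta t}$. Consequently a scheme with fixed $\Delta t$ cannot reproduce Theorem~\ref{thm:ind}. This is consistent with the uniform in $N$ convergence proved in \cite{KST}, where the objective and the initial law are fixed.
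\end{remark}

\subsection{Convergence towards the global minimum}
We now follow the swarm after it has reached the scale of the minimizer. In this subsection Assumptions~\ref{as:f}--\ref{as:r} hold with $T=N^q$, together with the following one.

\begin{assumption}\label{as:g}
The clocks are independent, the jumps are isotropic, the coefficients are constant in time and $\alpha\le\exp(N^q)$. Moreover,
\[
K^{-1}|x-x^*|^2\le f(x)-f_m\le K|x-x^*|^2\qquad\text{for all }x,
\]
and, with $e_1$ a unit vector and $Z$ a standard Gaussian vector,
\[
\chi:=\beta-(1-2/d)\sigma^2-\lambda\E\log|e_1+\gamma Z|\ge K^{-1}.
\]
\end{assumption}
The condition on $f$ holds for the Rastrigin function. Note that $\chi=\beta+O(1)$ and $1+\beta\le C\chi$.

\begin{lemma}\label{lem:land}
Fix $\theta\in(0,1/4)$. Let $\tau_2$ be the first time after $\tau_0$ at which a jump lands within $\theta R$ of $x^*$. Then w.h.p.\ $\tau_2\le3\ell^2N^{-1}\log R$ and, at time $\tau_2$, all particles are within $NR$ of $x^*$ and all but $3b$ of them are at distance between $R/2$ and $2R$ from $x^*$.
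\end{lemma}
\begin{proof}
Take $a=0$. On $\mathcal E$, (\ref{tau0}) gives $\tau_0<T-1$. By Proposition~\ref{prop}, $M(\tau_0)\le C\eta^{-2}R$, and all but $2b+1$ particles have norm at most $2\eta^6R$ at time $\tau_0$.

Fix $k$. W.h.p.\ the next $k$ jumps are made by distinct particles from this majority. By (b) and (c), during these jumps $M\le\eta^{-3}R$, and continuous motion is at most $\eta^6R$. The particle that was best at $\tau_0$ does not jump, so $H\ge\delta_0R/2$. By (\ref{hq})--(\ref{wt}), each of these steps has $|x_n|\le R$ and $cR\le v_n\le CR$.

A step with these properties lands within $\theta R$ of $x^*$ with conditional probability at least $c\theta^d$. Thus $\tau_2$ is one of these $k$ jump times, except with probability $(1-c\theta^d)^k+o(1)$. In that case the stated properties hold. Finally, $k$ is arbitrary.
\end{proof}

From now on the origin is placed at $x^*$. Put
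\[
\varepsilon=\sqrt{\frac{\log N}\alpha},\qquad\rho=\min_i|X^i|,\qquad B=\sqrt2\,K .
\]
Jensen's inequality and (\ref{ent}) give $|\bar X|^2\le K(K\rho^2+\varepsilon^2)$. Hence
\begin{equation}\label{B}
|\bar X|\le B\max(\rho,\varepsilon).
\end{equation}

The remaining danger is that the swarm collapses onto its leader before $\rho$ reaches $\varepsilon$. We exclude this by counting the particles whose distance from the minimizer is comparable to $\rho$. Let $z_i=\log(|X^i|/\rho)$ and $z_*=\log(2B)$. Fix a positive non-increasing $\varphi\in C^2(\mathbb R)$ that equals $1$ on $(-\infty,z_*]$ and is a constant multiple of $e^{-(d+1)z}$ for $z\ge z_*+1$. Define
\[
U=\sum_{i=1}^N\varphi(z_i)\ge1 .
\]

\begin{lemma}\label{lem:U}
Start (\ref{sde}) from any configuration with $\rho>\varepsilon$, and stop it when $\rho\le\varepsilon$. For every integer $p\ge2$, the process $U^p(t)-C_pN(1+\beta)^pt$ is a supermartingale.
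\end{lemma}
\begin{proof}
Put
\[
A=\sum_{i:\,z_i\ge z_*}e^{-dz_i}\le N,\qquad A'=\sum_{i:\,z_i\ge z_*}e^{-(d+1)z_i}\le\min(A,CU).
\]
We bound three contributions to the drift of $U^p$.

\emph{Continuous motion.} By (\ref{B}), $|X^i-\bar X|\le C|X^i|$. So between jumps each $\log|X^i|$ has drift bounded by $C(1+\beta)$ and quadratic variation rate bounded by $C$. By Tanaka's formula, $\log\rho$ is a semimartingale with the same bounds, minus a non-decreasing process. That process can only lower $U$, since $U$ is non-decreasing in $\rho$. As $\sum_i(|\varphi'(z_i)|+|\varphi''(z_i)|)\le CA'$, It\^o's formula gives a contribution of at most
\[
C_p(1+\beta)U^{p-1}A'+C_pU^{p-2}(A')^2\le C_p(1+\beta)U^{p-1}A .
\]

\emph{Jumps with $z_i<z_*$.} The term $\varphi(z_i)$ is already maximal. The other terms can increase only if $\rho$ increases. This requires $i$ to be the unique closest particle, and then $\rho$ is multiplied by at most $1+C|Z|$. So $U$ increases by at most $C(1+|Z|)^{d+1}A'$, and the contribution is at most $C_pU^{p-1}A$.

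\emph{Jumps with $z_i\ge z_*$.} Here $|X^i|/2\le|X^i-\bar X|\le3|X^i|/2$. The density of the landing point $x'$ is therefore at most $C|X^i|^{-d}$ everywhere, and at least $c|X^i|^{-d}$ on $\{|x|\le\rho\}$. Since $\rho$ cannot increase, $U$ increases by at most $\varphi(\log(|x'|/\rho))\le1$. The mean of this quantity is at most $Ce^{-dz_i}$.

On the other hand, choose $c_1\in(0,1)$ such that $\varphi(z-\log c_1)\le\varphi(z)/2$ for all $z\ge0$. With probability at least $ce^{-dz_i}$ we have $|x'|\le c_1\rho$. All the other terms are then at least halved, so the new value of $U$ is at most $1+U/2$. If $U\ge4$, this lowers $U^p$ by at least $U^p/4$. Summing over $i$, and enlarging $C_p$ to cover $U<4$, we get a contribution of at most $A(C_pU^{p-1}-cU^p)$.

The total drift is thus at most
\[
A\big(C_p(1+\beta)U^{p-1}-cU^p\big)\le C_pN(1+\beta)^p .
\]
Since $U\le N$, the resulting local supermartingale is a supermartingale.
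\end{proof}

\begin{theorem}\label{thm:glob}
Let Assumptions~\ref{as:f}--\ref{as:r} and \ref{as:g} hold, and put
\[
\vartheta=\inf\Big\{t:|\bar X(t)-x^*|\le\sqrt2\,K\varepsilon\Big\},\qquad\varepsilon=\sqrt{\log N/\alpha}.
\]
Then, for every $s>0$,
\[
\lim_{N\to\infty}\Pp\Big(\vartheta\le(1+s)\frac{\log(R/\varepsilon)}\chi\Big)=1 .
\]
\end{theorem}
\begin{proof}
Fix a small $\theta>0$ and restart time at the stopping time $\tau_2$ of Lemma~\ref{lem:land}. We have $R/\varepsilon\ge N^2$, $\log R\le2\log(R/\varepsilon)$ and $\chi\le CN^{1-\nu}$. Hence w.h.p.\ $\tau_2=o(\log(R/\varepsilon)/\chi)$. Put
\[
T_*=(1+s/2)\log(R/\varepsilon)/\chi\le C_sN^q .
\]
By (\ref{B}), it suffices to show that $\rho$ reaches $[0,\varepsilon]$ within the further time $T_*$. We stop the system when this happens.

By Lemma~\ref{lem:land}, initially $U\le3b+N\varphi(\log(1/(2\theta)))\le C\theta N$. Fix an integer $p>(q+1)/\nu$. Lemma~\ref{lem:U} and optional stopping give
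\begin{equation}\label{Usmall}
\Pp\Big(\sup_{t\le T_*}U(t)\ge\sqrt\theta N\Big)\le\frac{(C\theta N)^p+C_pN(1+\beta)^pT_*}{(\sqrt\theta N)^p}\le(C\sqrt\theta)^p+o(1).
\end{equation}

Now let $V=N^{-1}\sum_i\log|X^i|$. Initially $V\le\log(2R)+3b\ell/N\le\log R+1$. If $\bar X$ were zero, the drift of $\log|X^i|$, including the compensator of its jumps, would be
\[
-\beta+\sigma^2\Big(1-2\sum_l\frac{(X^i_l)^4}{|X^i|^4}\Big)+\lambda\E\log|e_1+\gamma Z|\le-\chi .
\]
The function $r\mapsto\E\log|e_1+rZ|$ is continuous on $[0,\infty)$. So in general the drift is at most $-\chi+(1+\beta)\,\omega(|\bar X|/|X^i|)$, where $\omega$ is bounded and non-decreasing on $[0,B]$ and $\omega(0+)=0$.

While $U<\sqrt\theta N$, at most $\sqrt\theta N/\varphi(z)$ particles have $z_i\le z$. All others satisfy $|\bar X|/|X^i|\le Be^{-z}$. The drift of $V$ is then at most
\[
-\chi+C\chi\Big(\omega(Be^{-z})+\frac{\sqrt\theta}{\varphi(z)}\Big).
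\]
Choose $z$ large and then $\theta$ small, so that this is at most $-\chi(1+s/4)/(1+s/2)$.

The second moment of $\log|e_1+rZ|$ is bounded for bounded $r$, and different particles have independent noises. Hence the martingale part of $V$ has variance at most $CT_*/N$ at time $T_*$, and it is $o(\log(R/\varepsilon))$ in probability.

Suppose that $\rho>\varepsilon$ and $U<\sqrt\theta N$ on all of $[0,T_*]$. Outside an event of vanishing probability, we would then have
\[
\log\varepsilon<V(T_*)\le\log R+1-\big(1+s/4-o(1)\big)\log(R/\varepsilon),
\]
which is impossible for large $N$. By (\ref{Usmall}), the failure probability is at most $(C\sqrt\theta)^p+o(1)$. Let $\theta\to0$.
\end{proof}

\begin{remark}
Given any $q\ge1$, take $N=\lceil(3\log R)^{1/q}\rceil$ and $\alpha=2K^2R^2\log N$. As $R\to\infty$, the consensus point then comes within $1/R$ of the global minimizer w.h.p. With $\beta=N^{1-\nu}$ this takes time at most $(2+o(1))N^{\nu-1}\log R$. By Theorem~\ref{thm:com}, a swarm with a common clock w.h.p.\ needs time at least $c\log R/\log N$ just to cover the distance $R/2$, whatever $\beta$ and $\alpha$ are.
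\end{remark}

\section{Concluding remarks}
Independent Poisson clocks let each jump build on the progress made by the previous one. As a result, the logarithm of the search radius is linear in the swarm size, whereas with a common clock it is at most logarithmic. Theorem~\ref{thm:ind} also gives a design rule for the exploration phase: covering the distance $R$ during $[0,T]$ requires, to leading order, $\log R\big/\int_0^T\lambda\kappa(\gamma)\,dt$ particles.

The results are asymptotic in $N$, the constants in the error bounds depend on $d$, and time refers to the continuous dynamics. By Remark~\ref{rem:euler}, an implementation must update the consensus point often enough to benefit from the effect, and we have not analysed its cost. Theorem~\ref{thm:glob} concerns the first visit to a neighbourhood of the minimizer. For componentwise jumps in dimension $d\ge2$ we have proved the exact search radius, but not the analogue of Theorem~\ref{thm:glob}. The obstacle is visible in Lemma~\ref{lem:chain}: the idealized leader aligns with a single coordinate axis, so the other coordinates may remain poorly explored.

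\end{document}
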